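\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\se}{\sigma_{\mathrm{ess}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\begin{frontmatter}
\title{Sharp spectral bounds for stochastic minimum-energy control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Gramian operator whose inverse gives the least energy needed to steer a linear stochastic system to a random target. The system has $n$ states, one Brownian motion and bounded, possibly random, coefficients. We assume that $DR^{-1}D'$ is deterministic and continuous, where $D$ is the diffusion input matrix and $R$ is the uniformly positive control weight. We prove that the spectrum consists of at most $n$ intervals and at most $n^2$ isolated eigenvalues. Both numbers are attained with constant coefficients. With random coefficients, every positive configuration of at most $n$ non-degenerate intervals, with at most $n$ eigenvalues in the gap below each, occurs. For exactly controllable systems with constant coefficients, the intervals give the best horizon-independent lower bound on the worst-case energy.
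\end{abstract}
\end{frontmatter}

\section{Introduction}
In the theory of Kalman~\cite{kalman}, the cost of steering a linear system is described by its {\it Gramian}, whose $n$ eigenvalues tell the cheap targets from the expensive ones. For stochastic systems, Peng~\cite{peng} introduced {\it exact controllability}, in which the target is any square-integrable random variable. Gashi~\cite{gashi} solved the corresponding minimum-energy problem when the diffusion input matrix has full rank. He also showed that all targets can be reached precisely when an $n\times n$ Riccati matrix is positive definite (see~\cite{wyyy},~\cite{bsx},~\cite{sun},~\cite{luwang} for later work). Such tests decide whether the energy is finite. Its dependence on the target is described by a Gramian that acts on an infinite-dimensional space.

In this paper we determine how far the finite-dimensional picture extends to this operator. Under the assumptions of the next section, its spectrum consists of at most $n$ intervals and at most $n^2$ isolated eigenvalues, however the drift and the state-dependent noise depend on the Brownian path. Examples with constant coefficients show that neither number can be reduced. If random coefficients are allowed and the intervals are non-degenerate, then our counting theorem is the only restriction on the spectrum of an exactly controllable system. For exactly controllable systems with constant coefficients we also obtain a positive lower bound on the worst-case energy, valid for all horizons and approached exponentially fast.

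Section~\ref{form} states the problem and discusses the closest earlier work. The counting theorem is proved in Section~\ref{bands}, and the examples are built in Section~\ref{examples}. For deterministic coefficients, Section~\ref{riccati} computes the spectrum from a Riccati equation. The lower bound on the energy is given in Section~\ref{floor}.

\section{Problem formulation}\label{form}
Let $W(\cdot)$ be a scalar standard Brownian motion with augmented natural filtration $(\cF_t)$, and let $T>0$. The space of targets is $\cH\equiv L^2(\Omega,\cF_T,\mathbb P;\R^n)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. A prime denotes transposition, $|\cdot|$ is the Euclidean or induced matrix norm, and $e_1,\dots,e_n$ is the standard basis. The letter $c$ denotes a constant that may change from line to line. We often omit the time argument.

Consider the system and the energy
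\begin{equation}\label{sys}
dx=(Ax+Bu)dt+(Cx+Du)dW,\qquad x(0)=x_0\in\R^n,
\end{equation}
\[
J(u)=\E\int_0^Tu'Ru\,dt,
\]
where the control $u(\cdot)$ is $\R^m$-valued, progressively measurable and square-integrable. We make two assumptions.

\medskip\noindent
{\bf (A1)} The matrices $A,B,C,D,R$ are bounded and progressively measurable, and $R=R'\geq\delta I$ for some $\delta>0$.

\medskip\noindent
{\bf (A2)} The matrix $\Delta(t)\equiv D(t)R^{-1}(t)D'(t)$ is deterministic and continuous on $[0,T]$.

\medskip
The system is exactly controllable at time $T$ if every $x_0$ can be steered to every $\xi\in\cH$. For $\eta\in\cH$, let $(Y,Z)$ solve the backward equation
\begin{equation}\label{adj}
dY=-(A'Y+C'Z)dt+Z\,dW,\qquad Y(T)=\eta,
\end{equation}
and put $u_\eta\equiv R^{-1}(B'Y+D'Z)$. The solution is unique and satisfies (see~\cite{yz}, Chapter 7)
\begin{equation}\label{est}
\E\sup_{t\leq s}|Y(t)|^2+\E\int_0^s|Z|^2dt\leq c\|Y(s)\|^2,\qquad 0\leq s\leq T.
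\end{equation}
By It\^o's formula, any square-integrable state and control on $[s,T]$ satisfy
\begin{equation}\label{dual}
\langle x(T),\eta\rangle=\langle x(s),Y(s)\rangle+\E\int_s^Tu'Ru_\eta\,dt.
\end{equation}

\begin{definition}
The Gramian is the bounded self-adjoint operator $\cG\geq0$ on $\cH$ given by $\langle\cG\eta,\eta\rangle=J(u_\eta)$. Its bands are the connected components of its essential spectrum $\se(\cG)$.
\end{definition}

The rest of the spectrum $\sigma(\cG)$ consists of isolated eigenvalues of finite multiplicity. We call these simply the {\it isolated eigenvalues}, and count them with multiplicity. A band may be a single point. The role of $\cG$ is explained by a standard duality statement (compare~\cite{wyyy}).

\begin{proposition}\label{prop}
System \eqref{sys} is exactly controllable at time $T$ if and only if $0\notin\sigma(\cG)$. In that case the minimum energy from $x_0=0$ to $\xi$ is $\langle\cG^{-1}\xi,\xi\rangle$, and its supremum over $\|\xi\|=1$ is
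\[
\mathcal E(T)\equiv1/\min\sigma(\cG).
\]
\end{proposition}
{\bf Proof.} Give the controls the Hilbert norm $J^{1/2}$, and let $Lu=x(T)$ for $x_0=0$. By \eqref{dual}, $L^*\eta=u_\eta$, so $\cG=LL^*$. Exact controllability means that $L$ is onto, which is equivalent to the invertibility of $LL^*$. The solution of $Lu=\xi$ of least norm is then $L^*\cG^{-1}\xi$.\qed

\medskip
{\bf Spectral problem.} {\it Determine which spectra the Gramian can have in dimension $n$, and how small the worst-case energy $\mathcal E(T)$ can be made by choosing the horizon.}

\medskip
The closest earlier result is Mahmudov's representation of $\cG$ for additive noise~\cite{mahmudov}, which underlies the operator approach in~\cite{klamka}. His computation applies whenever the coefficients are deterministic, $C=0$ and $BR^{-1}D'=0$. Let $\Psi(t)$ be the transition matrix of $A$ from $t$ to $T$, and let $\Gamma(t)\equiv\int_t^T\Psi BR^{-1}B'\Psi'ds$. If $\eta=\eta_0+\int_0^T\zeta\,dW$, then $Y(t)=\Psi'(t)\E[\eta|\cF_t]$ and $Z=\Psi'\zeta$. Hence
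\begin{equation}\label{explicit}
\langle\cG\eta,\eta\rangle=\eta_0'\Gamma(0)\eta_0+\E\int_0^T\zeta'(\Gamma+\Psi\Delta\Psi')\zeta\,dt.
\end{equation}
Here $\cG$ is the direct sum of Kalman's Gramian and a multiplication operator, so it has at most $n$ isolated eigenvalues.

In general there is no such splitting. For deterministic coefficients, the two ends of the spectrum can be located by the Riccati test for uniform convexity in~\cite{sly}. Between them the form of $\cG-\lambda$ is indefinite, and we know of no published description of that part of the spectrum.

Two scalar cases of \eqref{explicit}, with $T=1$, $u=(z,v)'$ and $R=I$, clarify our assumptions. First, the system $dx=v\,dt+\sqrt t\,z\,dW$ has $\cG=I$. It is therefore exactly controllable, although $D$ is continuous and $D(0)=0$. So the condition $\rank D(t)=n$ for all $t$, which is stated to be necessary in~\cite{gashi}, is not necessary. We do not impose it.

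Second, continuity cannot be dropped from (A2). Given a non-empty compact set $K\subset(0,\infty)$, take a measurable $\kappa:[0,1]\to K$ with essential range $K$, and take $0<b^2<\min K$. Then
\[
dx=bv\,dt+\sqrt{\kappa(t)-b^2(1-t)}\,z\,dW
\]
has $\se(\cG)=K$.

Finally, we list the facts about bounded self-adjoint operators that we use (see, e.g.,~\cite{kato}).
\begin{itemize}
\item[(F1)] A perturbation of finite rank does not change the essential spectrum.
\item[(F2)] Every point of $\sigma(\cK)$ lies within $\|\cK-\widetilde\cK\|$ of $\sigma(\widetilde\cK)$.
\item[(F3)] The spectral projection for $(a,b)$ is a norm-continuous function of the operator, as long as $a$ and $b$ stay outside the spectrum.
\item[(F4)] If unit vectors $\eta_l$ tend weakly to zero, then $\dist(\lambda,\se(\cK))\leq\liminf_l\|(\cK-\lambda)\eta_l\|$.
\end{itemize}

\section{Bands and isolated eigenvalues}\label{bands}
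For $s\in[0,T]$, define a bounded self-adjoint operator $\cK_s$ on $\cH$ by
\begin{equation}\label{K}
\langle\cK_s\eta,\eta\rangle=\E[Y'(s)\Delta(s)Y(s)]+\E\int_s^Tu_\eta'Ru_\eta\,dt.
\end{equation}
The operator $\cK_T$ is multiplication by $\Delta(T)$. Since $Y(0)$ is deterministic,
\begin{equation}\label{rank}
\cK_0-\cG\geq0,\qquad\rank(\cK_0-\cG)\leq\rank\Delta(0).
\end{equation}
We need two lemmas: the family $\cK_s$ is continuous, and its spectrum can only grow as $s$ decreases.

\begin{lemma}\label{cont}
The map $s\mapsto\cK_s$ is continuous in the operator norm.
\end{lemma}
{\bf Proof.} Let $r<s$. Applying It\^o's formula to $Y'(t)\Delta(r)Y(t)$ on $[r,s]$ gives
\begin{align}
\langle(\cK_r-\cK_s)\eta,\eta\rangle
={}&\E\{Y'(s)[\Delta(r)-\Delta(s)]Y(s)\}\nonumber\\
&+\E\int_r^sZ'[\Delta(t)-\Delta(r)]Z\,dt\nonumber\\
&+2\E\int_r^sY'[BR^{-1}D'+\Delta(r)C']Z\,dt\nonumber\\
&+\E\int_r^sY'[BR^{-1}B'+A\Delta(r)+\Delta(r)A']Y\,dt.\label{diff}
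\end{align}
Let $\omega$ be the modulus of continuity of $\Delta$. By \eqref{est}, the first two terms are at most $c\,\omega(s-r)\|\eta\|^2$ in absolute value. Also $\E\int_r^s|Y|^2dt\leq c(s-r)\|\eta\|^2$. The Cauchy--Schwarz inequality now yields
\[
\|\cK_r-\cK_s\|\leq c\,[\omega(s-r)+\sqrt{s-r}\,],
\]
which proves the lemma.\qed

\medskip
The next proof uses targets that are revealed during a very short time. Related targets appear in Peng's proof of his rank condition~\cite{peng}.

\begin{lemma}\label{nest}
If $0\leq r<s\leq T$, then $\sigma(\cK_s)\subset\se(\cK_r)$.
\end{lemma}
{\bf Proof.} For $0<h<s-r$, let $\epsilon_h$ be the sign of $W(s)-W(s-h)$. Multiplication by $\epsilon_h$ is unitary on $\cH$. Fix $\eta\in\cH$, and let $(Y_h,Z_h)$ solve \eqref{adj} with terminal value $\epsilon_h\eta$. On $[s,T]$ this solution equals $(\epsilon_hY,\epsilon_hZ)$. Thus $\epsilon_h$ preserves the form \eqref{K}, and so commutes with $\cK_s$.

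Since $\E[\epsilon_h|\cF_{s-h}]=0$, we have
\[
Y_h(s-h)=\E\Big[\epsilon_h\{Y(s)-Y(s-h)\}+\int_{s-h}^s(A'Y_h+C'Z_h)dt\,\Big|\,\cF_{s-h}\Big].
\]
Therefore, as $h\to0$,
\[
\|Y_h(s-h)\|\leq\|Y(s)-Y(s-h)\|+c\sqrt h\,\|\eta\|\to0.
\]
The bilinear form of $\cK_r-\cK_{s-h}$ involves the solutions of \eqref{adj} only on $[r,s-h]$. By \eqref{est},
\[
|\langle(\cK_r-\cK_{s-h})\epsilon_h\eta,\chi\rangle|\leq c\|Y_h(s-h)\|\,\|\chi\|,\qquad\chi\in\cH.
\]
Together with Lemma~\ref{cont} and the commutation above, this gives
\begin{equation}\label{inter}
\|\cK_r\epsilon_h\eta-\epsilon_h\cK_s\eta\|\to0.
\end{equation}

Moreover, $\epsilon_h\eta\to0$ weakly. Indeed, the martingale $f(t)\equiv\E[\eta'\chi|\cF_t]$ is continuous in $L^1$, and
\[
|\langle\epsilon_h\eta,\chi\rangle|=|\E[\epsilon_h\{f(s)-f(s-h)\}]|\leq\E|f(s)-f(s-h)|.
\]
By (F4) and \eqref{inter}, $\dist(\lambda,\se(\cK_r))\leq\|(\cK_s-\lambda)\eta\|$ for every unit vector $\eta$. If $\lambda\in\sigma(\cK_s)$, the right-hand side can be made arbitrarily small.\qed

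\begin{theorem}\label{main}(Counting theorem) Assume (A1) and (A2).
\begin{itemize}
\item[(i)] $\se(\cG)=\sigma(\cK_0)$, and this set contains $\sigma(\cK_s)$ for every $s$. In particular, it contains the eigenvalues of $\Delta(T)$.
\item[(ii)] Every band contains an eigenvalue of $\Delta(T)$.
\item[(iii)] There is no spectrum above the last band. There are at most $\rank\Delta(0)$ eigenvalues below the first band, and at most that many between any two consecutive bands.
\end{itemize}
Consequently $\cG$ has at most $n$ bands and at most $n^2$ isolated eigenvalues.
\end{theorem}
{\bf Proof.} ({\it Essential spectrum}) By Lemma~\ref{nest}, $\sigma(\cK_s)\subset\se(\cK_0)$ for $s>0$. Let $s\to0$ and use Lemma~\ref{cont} and (F2). Since $\se(\cK_0)$ is closed, we obtain $\sigma(\cK_0)=\se(\cK_0)$. This set equals $\se(\cG)$ by \eqref{rank} and (F1).

({\it Bands}) Suppose that some band contains no eigenvalue of $\Delta(T)$. There are points outside $\sigma(\cK_0)$ arbitrarily close to it on either side. It therefore lies in an interval $(a,b)$ that contains no eigenvalue of $\Delta(T)$ and has $a,b\notin\sigma(\cK_0)$. By (i), $a,b\notin\sigma(\cK_s)$ for all $s$.

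The spectral projection of $\cK_s$ for $(a,b)$ is continuous in $s$, by (F3). Its norm is $0$ or $1$, and it vanishes at $s=T$. Hence it vanishes at $s=0$, a contradiction.

({\it Isolated eigenvalues}) The first assertion of (iii) follows from $\cG\leq\cK_0$. Now let $(\lambda-a,\lambda+a)$ be disjoint from $\sigma(\cK_0)$. Suppose that the spectral subspace of $\cG$ for this interval has dimension greater than $\rank\Delta(0)$. By \eqref{rank}, it contains a unit vector with $\cK_0\eta=\cG\eta$. Then
\[
a\leq\|(\cK_0-\lambda)\eta\|=\|(\cG-\lambda)\eta\|<a,
\]
which is impossible.\qed

\medskip
For example, if $\Delta(T)$ is a multiple of the identity, the spectrum is one interval with at most $n$ eigenvalues below it. If $D=0$, it is the whole interval $[0,\|\cG\|]$.

\section{Systems with a prescribed spectrum}\label{examples}
Kalman's theory and formula \eqref{explicit} suggest that $n^2$ could be replaced by $n$. We show that it cannot, using systems for which $\cK_s$ does not depend on $s$.

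Let $\Delta=\diag(d_1,\dots,d_n)$ with $0<d_1<\dots<d_n$. Let $A_0,C_0,F_0$ be bounded and progressively measurable, with
\begin{equation}\label{balance}
A_0+A_0'+C_0'C_0+F_0F_0'=0.
\end{equation}
Take $R=I$ and
\begin{equation}\label{class}
\begin{aligned}
A&=\Delta^{1/2}A_0\Delta^{-1/2},&\qquad B&=\Delta^{1/2}[-C_0',\ F_0],\\
C&=\Delta^{1/2}C_0\Delta^{-1/2},&D&=[\Delta^{1/2},\ 0].
\end{aligned}
\end{equation}
Let $\Phi$ solve $d\Phi=A_0\Phi\,dt+C_0\Phi\,dW$, $\Phi(0)=I$.

\begin{lemma}\label{flat}
Suppose that
\begin{equation}\label{moments}
\E[\Phi'(T)e_je_j'\Phi(T)]=\diag(p_{1j},\dots,p_{nj}),\qquad j=1,\dots,n.
\end{equation}
Then the system \eqref{class} has $\se(\cG)=\{d_1,\dots,d_n\}$. For any other $\lambda$, the dimension of $\ker(\cG-\lambda)$ is the number of indices $i$ for which
\begin{equation}\label{secular}
f_i(\lambda)\equiv\sum_{j=1}^n\frac{p_{ij}d_j}{d_j-\lambda}=1.
\end{equation}
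\end{lemma}
{\bf Proof.} By \eqref{balance} and \eqref{class}, $BD'+\Delta C'=0$ and $BB'+A\Delta+\Delta A'=0$. So \eqref{diff} gives $\cK_0=\cK_T=\Delta$, which identifies the essential spectrum.

Define $V:\R^n\to\cH$ by $Vy=\Delta^{1/2}\Phi(T)y$. This is the terminal state for $u=0$ and $x_0=\Delta^{1/2}y$. By \eqref{dual}, $V^*\eta=\Delta^{1/2}Y(0)$, and thus $\cG=\Delta-VV^*$.

For $\lambda\notin\{d_1,\dots,d_n\}$, the map $V^*$ is a bijection from $\ker(\cG-\lambda)$ onto $\ker[I-V^*(\Delta-\lambda)^{-1}V]$, with inverse $(\Delta-\lambda)^{-1}V$. By \eqref{moments}, $V^*(\Delta-\lambda)^{-1}V=\diag(f_1(\lambda),\dots,f_n(\lambda))$.\qed

\begin{theorem}\label{sharp}(Sharpness) For every $n$ there is a system with constant coefficients and $n+1$ inputs which, for every $T>0$, is exactly controllable and has $n$ bands and $n^2$ isolated eigenvalues.
\end{theorem}
{\bf Proof.} With indices taken modulo $n$, let
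\[
C_0e_i=e_{i+1},\qquad F_0=e_1,\qquad A_0=-\tfrac12(I+e_1e_1').
\]
Then \eqref{balance} holds. As the coefficients are constant, $M(t)\equiv\E[\Phi'(t)e_je_j'\Phi(t)]$ solves $\dot M=A_0'M+MA_0+C_0'MC_0$. This equation preserves diagonal matrices, and their entries satisfy
\[
\dot m_i=m_{i+1}-m_i-\delta_{i1}m_i.
\]
Hence \eqref{moments} holds, where $p_{ij}$ is the time-$T$ transition probability of a Markov chain that jumps from $i$ to $i+1$ at rate one and is killed at rate one in state $1$. In particular,
\begin{equation}\label{sub}
p_{ij}>0\quad\mbox{for all }i,j,\qquad\sum_{j=1}^np_{ij}<1\quad\mbox{for all }i.
\end{equation}

Each $f_i$ therefore increases strictly from $f_i(0)<1$ to $+\infty$ on $[0,d_1)$, and from $-\infty$ to $+\infty$ on every $(d_{j-1},d_j)$. So each of the $n$ equations \eqref{secular} has $n$ positive roots, and it has no other roots. Lemma~\ref{flat} and Proposition~\ref{prop} complete the proof.\qed

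\medskip
This system satisfies all the assumptions of~\cite{gashi}. It also has the fewest inputs that an exactly controllable system with constant coefficients can have~\cite{luwang}. For fixed $T$, the conclusion persists under small changes of the constant coefficients, by (F3), Theorem~\ref{main} and the norm-continuous dependence of $\cG$ on them.

To prescribe the positions of the eigenvalues as well, we allow random coefficients.

\begin{lemma}\label{realize}
Let $T>0$ and let $(p_{ij})$ satisfy \eqref{sub}. There are bounded $n\times n$ matrices $A_0,C_0,F_0$, which are functions of $(t,W(t))$, such that \eqref{balance} and \eqref{moments} hold.
\end{lemma}
{\bf Proof.} ({\it Terminal value of $\Phi$}) Let $GL^+$ be the open connected set of $n\times n$ matrices with positive determinant. Put $h(X)\equiv(X'e_je_j'X)_{j\leq n}$, an $n$-tuple of symmetric matrices. Let $h_*$ be the tuple on the right of \eqref{moments}.

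Take a matrix with independent centred Gaussian entries, the entry $(j,i)$ having variance $p_{ij}$. If its determinant is negative, change the sign of its first row. This does not alter $h$. We obtain a law with positive density on $GL^+$ under which $h$ has mean $h_*$.

It follows that $h_*$ is interior to the convex hull of $h(GL^+)$. Otherwise some non-zero linear functional $\ell$ would satisfy $\ell(h(X)-h_*)\geq0$ on $GL^+$. Having mean zero, this function would vanish on $GL^+$. That is impossible, since $1$ and the monomials $X_{ji}X_{jl}$, $i\leq l$, are linearly independent.

Thus $h_*$ is interior to the convex hull of finitely many points $h(X_l)$. Choose a smooth path $\gamma:[0,1]\to GL^+$ with $\gamma(0)=I$ that visits every $X_l$. The integrals $\int_0^1h(\gamma(a))\rho(a)da$, over smooth strictly positive probability densities $\rho$ on $[0,1]$, form a convex set whose closure contains every $h(X_l)$. In finite dimensions a convex set and its closure have the same interior, so one such $\rho$ gives exactly $h_*$.

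Let $g:\R\to(0,1)$ be the increasing function for which $g(W(T))$ has density $\rho$. It is smooth with bounded derivatives. Then $X_*(w)\equiv\gamma(g(w))$ satisfies $\E h(X_*(W(T)))=h_*$.

({\it Coefficients}) By \eqref{sub}, the matrix
\[
\Lambda\equiv I-\E[(X_*'X_*)(W(T))]=\diag\Big(1-\sum_jp_{ij}\Big)_{i\leq n}
\]
is positive definite. Define
\[
M(t,w)\equiv\E[(X_*'X_*)(w+W(T)-W(t))]+(1-t/T)\Lambda.
\]
This function is bounded, uniformly positive definite, and smooth with bounded derivatives. It satisfies
\[
M(0,0)=I,\qquad M(T,\cdot)=X_*'X_*,\qquad\partial_tM+\tfrac12\partial_w^2M=-\Lambda/T.
\]
Let $O(a)$ be the orthogonal factor in the polar decomposition $\gamma=O(\gamma'\gamma)^{1/2}$. It is smooth, and $O(0)=I$. Put
\[
\Xi(t,w)\equiv O(tg(w)/T)\,M(t,w)^{1/2},\qquad\Phi(t)\equiv\Xi(t,W(t)).
\]
Then $\Phi(0)=I$ and $\Phi(T)=X_*(W(T))$, which gives \eqref{moments}. By It\^o's formula, $\Phi$ solves its linear equation with the bounded coefficients
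\[
A_0=(\partial_t\Xi+\tfrac12\partial_w^2\Xi)\Xi^{-1},\qquad C_0=(\partial_w\Xi)\Xi^{-1}.
\]
Comparing drifts in $\Phi'\Phi=M(t,W(t))$ gives $\Phi'(A_0+A_0'+C_0'C_0)\Phi=-\Lambda/T$. So \eqref{balance} holds with $F_0=(\Phi')^{-1}(\Lambda/T)^{1/2}$.\qed

\begin{theorem}\label{inverse}(Prescribed spectrum) Let $T>0$ and $1\leq k\leq n$. Let $I_1<\dots<I_k$ be disjoint compact intervals of positive length in $(0,\infty)$. Choose at most $n$ points in $(0,\min I_1)$, and at most $n$ points between each two consecutive intervals, with repetitions allowed. There is an exactly controllable system with $n$ states whose bands are $I_1,\dots,I_k$ and whose isolated eigenvalues are exactly the chosen points. It has $m=2n$, $R=I$ and a constant $D$ of rank $n$, while $A,B,C$ are bounded functions of $(t,W(t))$.
\end{theorem}
{\bf Proof.} ({\it Eigenvalues}) Put $I_j\equiv I_k$ for $j>k$. Choose $d_1<\dots<d_n$ with $d_j$ interior to $I_j$. We choose numbers
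\[
0<\lambda_{i1}<d_1<\lambda_{i2}<d_2<\dots<\lambda_{in}<d_n,\qquad i=1,\dots,n,
\]
as follows. For $j\leq k$, the list $\lambda_{1j},\dots,\lambda_{nj}$ begins with the points prescribed in the gap below $I_j$. Every remaining $\lambda_{ij}$ is placed in $I_j$, just below $d_j$. Partial fractions give
\[
\prod_{j=1}^n\frac{\lambda_{ij}-\lambda}{d_j-\lambda}=1-\sum_{j=1}^n\frac{p_{ij}d_j}{d_j-\lambda},\qquad
p_{ij}d_j=(d_j-\lambda_{ij})\prod_{l\neq j}\frac{\lambda_{il}-d_j}{d_l-d_j}.
\]
The interlacing implies $p_{ij}>0$, and setting $\lambda=0$ shows that $\sum_jp_{ij}<1$.

Apply Lemmas~\ref{realize} and~\ref{flat} on $[0,\tau]$, where $\tau=T/2$. The resulting Gramian $\cG^\tau$ has essential spectrum $\{d_1,\dots,d_n\}$ and isolated eigenvalues $\lambda_{ij}$.

({\it Bands}) Choose smooth positive functions $\psi_j$ on $[\tau,T]$ such that $\psi_j(\tau)=\psi_j(T)=1$ and $d_j\psi_j^2$ has range $I_j$. Let $\psi\equiv\diag(\psi_1,\dots,\psi_n)$. On $(\tau,T]$, keep $D$ and $R$, and take $A=-\dot\psi\psi^{-1}$, $B=0$ and $C=0$.

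Write $\eta=\eta_\tau+\int_\tau^T\zeta\,dW$, where $\eta_\tau=\E[\eta|\cF_\tau]$. On $[\tau,T]$ we have $Y(t)=\psi(t)\E[\eta|\cF_t]$ and $Z=\psi\zeta$. In particular $Y(\tau)=\eta_\tau$, and
\[
\langle\cG\eta,\eta\rangle=\langle\cG^\tau\eta_\tau,\eta_\tau\rangle+\E\int_\tau^T\zeta'\Delta\psi^2\zeta\,dt.
\]
So $\cG$ is the direct sum of $\cG^\tau$ and a multiplication operator with spectrum $I_1\cup\dots\cup I_k$. The numbers $\lambda_{ij}$ outside these intervals are exactly the prescribed points. Finally, $0\notin\sigma(\cG)$, so the system is exactly controllable.\qed

\section{Riccati equation with a spectral parameter}\label{riccati}
In this section the coefficients are deterministic and $\Delta$ is Lipschitz continuous. We introduce the matrices
\[
S\equiv BR^{-1}D'+\Delta C',\qquad N\equiv BR^{-1}B'+A\Delta+\Delta A'-\dot\Delta.
\]
For a real $\lambda$ that is not an eigenvalue of $\Delta(T)$, consider
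\begin{equation}\label{ric}
\left\{
\begin{aligned}
&\dot P+PA+A'P-PNP+(C-S'P)'P(C-S'P)=0,\\
&P(T)=[\Delta(T)-\lambda I]^{-1}.
\end{aligned}\right.
\end{equation}
This equation has a unique local solution, which is symmetric. Where $P$ is invertible, $P^{-1}-\Delta$ solves the Riccati equation of Theorem~1 in~\cite{gashi}, with terminal value $-\lambda I$ in place of $0$. The form \eqref{ric} allows $P$ to pass through singular matrices. We use the same kind of decoupling as in~\cite{gashi}.

\begin{theorem}\label{test}
Assume (A1) and (A2), with deterministic coefficients and Lipschitz $\Delta$. Let $\lambda\in\R$ not be an eigenvalue of $\Delta(T)$. Then $\lambda\notin\se(\cG)$ if and only if \eqref{ric} has a solution on $[0,T]$. In that case
\[
\dim\ker(\cG-\lambda)=\dim\ker[I-\Delta(0)P(0)].
\]
\end{theorem}
{\bf Proof.} ({\it Decoupling}) Let $x$ be a state on $[s,T]$ driven by $u_\eta$. Then $X\equiv x-\Delta Y$ satisfies
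\begin{equation}\label{X}
dX=(AX+NY+SZ)dt+(CX+S'Y)dW.
\end{equation}
By \eqref{dual}, $X(s)=0$ implies $x(T)=\cK_s\eta$.

Suppose that $P$ exists on $[s,T]$. Put $\widehat C\equiv C-S'P$, $p\equiv Y+PX$ and $q\equiv Z+P(CX+S'Y)$, so that
\begin{equation}\label{YZ}
Y=p-PX,\qquad Z=q-PS'p-P\widehat CX.
\end{equation}
The drift of $p$ is $(\dot P+PA)X-(A-NP)'Y-\widehat C'Z$. After substituting \eqref{YZ}, the terms in $X$ cancel by \eqref{ric}. Thus
\begin{equation}\label{p}
\left\{
\begin{aligned}
&dp=-[(A-NP)'p+\widehat C'(q-PS'p)]dt+q\,dW,\\
&p(T)=P(T)[x(T)-\lambda\eta].
\end{aligned}\right.
\end{equation}

({\it Sufficiency}) Let $P$ exist on $[0,T]$, and take $s=0$ and $X(0)=0$. The standard estimate for \eqref{p} bounds $(p,q)$ by $c\|(\cK_0-\lambda)\eta\|$. Substituting \eqref{YZ} in \eqref{X} gives a linear forward equation, and hence the same bound for $X$. Since $\eta=p(T)-P(T)X(T)$, we obtain $\|\eta\|\leq c\|(\cK_0-\lambda)\eta\|$. So $\lambda\notin\sigma(\cK_0)=\se(\cG)$.

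({\it Necessity}) Let $\lambda\notin\se(\cG)$, and suppose that $P$ exists on $[s,T]$. For $y\in\R^n$, solve \eqref{X} with
\begin{equation}\label{closed}
Y=-PX,\qquad Z=-P\widehat CX,\qquad X(s)=y.
\end{equation}
By \eqref{ric}, this pair $(Y,Z)$ solves \eqref{adj} on $[s,T]$ with $\eta\equiv-P(T)X(T)$. The state $x=X+\Delta Y$ is driven by $u_\eta$ and ends at $\lambda\eta$.

By linearity, $(\lambda-\cK_s)\eta$ is the terminal value of the uncontrolled state started from $y$ at time $s$. Its norm is at most $c|y|$. Hence \eqref{est} and Theorem~\ref{main}(i) give
\[
|P(s)y|=|Y(s)|\leq c\|\eta\|\leq\frac{c|y|}{\dist(\lambda,\se(\cG))},
\]
where $c$ does not depend on $s$ or $P$. So $P$ cannot blow up, and it extends to $[0,T]$.

({\it Multiplicity}) For $s=0$, the construction \eqref{closed} has $x(0)=[I-\Delta(0)P(0)]y$. If this vector is zero, then $\cG\eta=\lambda\eta$, and $y=-\Delta(0)Y(0)$ is determined by $\eta$. Conversely, let $\cG\eta=\lambda\eta$ and take $x(0)=0$. Then \eqref{p} gives $p=q=0$, so $\eta$ arises from \eqref{closed} with $y=X(0)$.\qed

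\medskip
For instance, let $n=1$, $A=C=N=0$, and let $S$ be constant. Then \eqref{ric} reads $\dot P+S^2P^3=0$, and the band is $|\lambda-\Delta(T)|\leq|S|\sqrt{2T}$. This agrees with the support of the arcsine law that Muraki~\cite{muraki} found for Brownian motion on monotone Fock space.

\section{A lower bound for all horizons}\label{floor}
We now take all coefficients constant and let the horizon vary. Write $\cG^T$ for the Gramian on $[0,T]$, and put
\[
\mu(T)\equiv\min\sigma(\cG^T),\qquad\beta(T)\equiv\min\se(\cG^T),\qquad\lambda_*\equiv\inf_{T>0}\beta(T).
\]
By Theorems~\ref{main} and~\ref{test}, $\lambda_*$ is the infimum of the $\lambda$ that are eigenvalues of $\Delta$ or for which \eqref{ric} blows up in finite backward time. A lower bound that survives long horizons was obtained in~\cite{sk} for a different problem, with discrete time, additive noise and deterministic controls.

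\begin{theorem}\label{lower}(Worst-case energy) Let the coefficients be constant, with $R>0$, and let the system be exactly controllable at time $\tau$. Put $\theta\equiv\mu(\tau)/|\Delta|$. Then $\lambda_*>0$, $0<\theta\leq1$, and
\[
\mathcal E(T)\geq\frac1{\lambda_*}\quad(T>0),\qquad
\mathcal E(T)\leq\frac1{\lambda_*[1-(1-\theta)^{\lfloor T/\tau\rfloor}]}\quad(T\geq\tau).
\]
\end{theorem}
{\bf Proof.} ({\it Lower bound}) Let $0<s<T$. The space $\cH$ is the tensor product of $L^2(\Omega,\cF_s,\mathbb P;\R)$ with the target space of horizon $T-s$ built on $W(s+\cdot)-W(s)$. On $[s,T]$, the solution map of \eqref{adj} acts only on the second factor. Together with Theorem~\ref{main}(i) for the horizon $T-s$, this gives
\begin{equation}\label{shift}
\E\int_s^Tu_\eta'Ru_\eta\,dt\geq\mu(T-s)\|\eta\|^2,\qquad\min\sigma(\cK_s)=\beta(T-s).
\end{equation}
The first relation shows that $\mu$ is non-decreasing. The second, with Theorem~\ref{main}(i), shows that $\beta$ is non-increasing. For any $T_1,T_2$, and $T=\max(T_1,T_2)$, we thus have
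\[
\mu(T_1)\leq\mu(T)\leq\beta(T)\leq\beta(T_2).
\]
Hence $\mu\leq\lambda_*$, which is the lower bound. Also $0<\mu(\tau)\leq\lambda_*\leq|\Delta|$, since the eigenvalues of $\Delta$ lie in the bands.

({\it Upper bound}) Let $T\geq\tau$ and $\|\eta\|=1$, and set $\mu(0)\equiv0$. We have
\[
\E\int_0^\tau u_\eta'Ru_\eta\,dt=\langle\cG^\tau Y(\tau),Y(\tau)\rangle\geq\theta\,\E[Y'(\tau)\Delta Y(\tau)].
\]
By \eqref{K}, \eqref{shift} and Theorem~\ref{main}(i),
\begin{align*}
\langle\cG^T\eta,\eta\rangle&\geq\theta\langle\cK_\tau\eta,\eta\rangle+(1-\theta)\E\int_\tau^Tu_\eta'Ru_\eta\,dt\\
&\geq\theta\lambda_*+(1-\theta)\mu(T-\tau).
\end{align*}
Thus $\lambda_*-\mu(T)\leq(1-\theta)[\lambda_*-\mu(T-\tau)]$. Iterating $\lfloor T/\tau\rfloor$ times and using $\mu\geq0$ completes the proof.\qed

\medskip
As an illustration, take $dx=v\,dt+(\alpha x+z)dW$ with $R=I$ and $\alpha\neq0$. In reversed time, \eqref{ric} becomes
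\[
\dot P=P[\alpha^2(1-P)^2-P],\qquad P(0)=1/(1-\lambda).
\]
For $\lambda<1$, the solution blows up exactly when it starts above the larger root of the bracket. This means that $\lambda>0$ and $\alpha^2\lambda^2>1-\lambda$. Therefore
\[
\inf_{T>0}\mathcal E(T)=\frac{1+\sqrt{1+4\alpha^2}}2,
\]
and this value is approached exponentially fast. For the deterministic system $\dot x=v$, the worst-case energy is $1/T$.

\section{Conclusions}
For one Brownian motion and a deterministic continuous matrix $DR^{-1}D'$, the $n$ eigenvalues of Kalman's Gramian are replaced by at most $n$ bands and $n^2$ isolated eigenvalues. Constant coefficients already attain both numbers. Random coefficients realize every positive configuration with non-degenerate bands that the counting theorem allows. For exactly controllable systems with constant coefficients, the lowest band determines how far a longer horizon can reduce the worst-case energy. We have not determined which configurations are possible with deterministic coefficients alone, or when some bands are single points. The case of several Brownian motions is also not treated here.

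\end{document}
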